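# Reduced Rank Additive Regression Through a Nonlinear Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $q$ responses depend on $p$ independent covariates only through $r$ hidden variables. When the links are nonlinear, the regression function need be neither additive nor of low rank. We ask how close its best additive approximation is to low rank. For Lipschitz links, the worst-case squared error at rank $k$ is of exact order $k^{-1-1/r}$, uniformly in $p$ and $q$, against $k^{-2/r}$ for the regression function itself. The functional nuclear norm of the additive approximation is uniformly bounded exactly when the outer link has Hölder smoothness above $1/2$, whatever the value of $r$. Both conclusions extend to weakly dependent covariates, the first up to a logarithm. For Lipschitz links and $n^{1/3}\le p,q\le n$, the minimax excess risk from $n$ observations is $(q/n)^{(r+1)/(2r+1)}+(p/n)^{(r+2)/(2r+3)}$, up to logarithms.

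## 1. Introduction

Consider predicting a response $Y\in\mathbb R^q$ from covariates $X\in\mathbb R^p$ when the conditional mean factors as
$$m(X)=\mathbb E(Y\mid X)=h(g(X)),\qquad g:\mathbb R^p\to\mathbb R^r,\quad h:\mathbb R^r\to\mathbb R^q .$$
Linear links $g$ and $h$ give a coefficient matrix of rank at most $r$. This is the usual reason for fitting a reduced rank model.

Foygel, Horrell, Drton and Lafferty (2013) extend reduced rank regression to additive models $\sum_jM_j(X_j)$. The second of their two penalties is the functional nuclear norm $\operatorname{tr}\{(\sum_j\operatorname{Cov}M_j)^{1/2}\}$. Their main application is a gene network in which two intermediate genes separate the covariates from the responses. They observe that this forces low rank when $h$ is linear, but that a nonlinear $h$ can produce rank as large as $q$. It is therefore unclear whether a nonlinear bottleneck gives any reason to use their penalty.

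Existing theory suggests that it gives little. If $h$ has smoothness $\alpha$, the best rank $k$ approximation of $m$ has worst-case squared error of order $k^{-2\alpha/r}$. The nuclear norm is then bounded for $\alpha>r/2$ and unbounded for $\alpha<r/2$. See Birman and Solomyak (1977), Cobos and Kühn (1990) and Griebel and Li (2018). Xu (2018) derives from this decay the rate exponent $2\alpha/(2\alpha+r)$ for singular value thresholding in latent variable models. Exact low rank survives in special cases: for Gaussian $X$ and linear $g$, the best linear predictor has rank at most $r$, by the argument of Brillinger (1983).

An additive fit, however, targets the additive part of $m$. We show that this part is much closer to low rank than $m$ is. For any Lipschitz $g$, possibly noisy, its squared error at rank $k$ is $O(k^{-\gamma})$, where
$$\gamma=\min\Big\{2\alpha,\ 1+\frac{2\alpha-1}{r}\Big\}.\tag{1.1}$$
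This order is attained, and the constants do not depend on $p$ or $q$. Only at $\alpha=1/2$ do our bounds differ, by a squared logarithm. The smoothness threshold for the nuclear norm drops from $r/2$ to $1/2$. The difficulty lies in the uniformity over $p$, which rules out approximating the $p$ components one at a time.

The model is set out in Section 2. Section 3 bounds the nuclear norm at each scale of $h$ by duality, and Section 4 deduces the exponent (1.1) and its sharpness. Dependent covariates are treated in Section 5. Section 6 finds the minimax excess risk, and shows that soft thresholding attains it when the responses sufficiently outnumber the covariates. Section 7 gives examples.

## 2. Bottleneck Models and Their Additive Parts

Let $X$ be uniform on $[0,1]^p$. Independent covariates with densities bounded below reduce to this case by marginal transformations. A *bottleneck model* is
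$$Z=g(X,W)\in[0,1]^r,\qquad Y=h(Z)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X,W)=0 .$$
Here $W$ is arbitrary unobserved noise, independent of $X$, and each $g(\cdot,w)$ is 1-Lipschitz for the Euclidean norm $|\cdot|$.

The link $h$ lies in the Hölder ball $\mathcal H^\alpha$. That is, with $\alpha_0=\lceil\alpha\rceil-1$, its partial derivatives of orders $0,\dots,\alpha_0$ have Euclidean norm at most one, and those of order $\alpha_0$ are $(\alpha-\alpha_0)$-Hölder with constant one. Positive constants $c,C$ depend only on $r$ and $\alpha$.

Let $F=(F_1,\dots,F_p)$ be a matrix of mean zero functions $F_j:[0,1]\to\mathbb R^q$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the square roots of the eigenvalues of $\sum_j\mathbb E F_jF_j^\top$. We write
$$\langle F,G\rangle=\sum_j\mathbb EF_j^\top G_j,\qquad \|F\|_*=\sum_s\sigma_s,\qquad \|F\|_{\rm sp}=\sigma_1,\qquad e_k(F)^2=\sum_{s>k}\sigma_s^2,$$
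and $\|F\|_2=e_0(F)$. Thus $\|F\|_*$ is the second penalty of Foygel et al., and $e_k(F)$ is the distance to rank $k$.

Expansion in orthonormal bases identifies $F$ with an ordinary matrix having $q$ rows. In particular, $\|\cdot\|_*$ and $\|\cdot\|_{\rm sp}$ are dual, and
$$e_{k+l}(F+G)\le e_k(F)+e_l(G),\qquad e_k(F)\le \|F\|_*/\sqrt k.\tag{2.1}$$

For $f:[0,1]^r\to\mathbb R^q$, let $M[f]$ have columns $\mathbb E(f(Z)\mid X_j)-\mathbb Ef(Z)$. Then
$$\langle M[f],G\rangle=\mathbb E\Big[f(Z)^\top\sum_jG_j(X_j)\Big],\qquad \|M[f]\|_2\le\sup|f|.\tag{2.2}$$
The *additive part* of the model is $M=M[h]$. The best additive predictor of $Y$ is $\mathbb EY+\sum_jM_j(X_j)$.

We use a standard multiscale expansion of $h$. At resolution $K$, divide $[0,1]$ into $K$ equal *bins* and $[0,1]^r$ into $K^r$ *cells*. For $K=1,2,4,\dots$, form $h_K$ by averaging the degree $\alpha_0$ Taylor polynomials of $h$ at the grid nodes, with the weights of multilinear interpolation. Then
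$$\sup|h-h_K|\le CK^{-\alpha},$$
and $h_K$ takes values in a subspace $\mathcal V_K\subseteq\mathbb R^q$ of dimension at most $CK^r$.

Put $f_1=h_1$ and $f_K=h_K-h_{K/2}$, so that $h=\sum_Kf_K$. Each $f_K$ has two properties:

- **(L)** It is $CK^{1-\alpha}$-Lipschitz.
- **(R)** Its range lies in the convex hull of at most $CK^r$ vectors of norm at most $CK^{-\alpha}$.

Indeed, $f_K$ is continuous, bounded by $CK^{-\alpha}$, and polynomial of bounded degree on each cell. For each unit vector $u$, apply the equivalence of norms on polynomials to $u^\top f_K$ on a rescaled cell. This bounds the gradient, giving (L). It also bounds the coefficients in the tensor Bernstein basis. That basis is nonnegative and sums to one, giving (R).

## 3. Dual Bounds for the Functional Nuclear Norm

Each property gives a bound on the pairing (2.2). The first bound is effective when $G$ oscillates quickly, and the second when it oscillates slowly. Given $G$, put $\Gamma_j(t)=\int_t^1G_j$, and let $\Gamma(x)$ be the $q\times p$ matrix with columns $\Gamma_j(x_j)$.

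**Proposition 3.1.**

*(a) If $f$ is $L$-Lipschitz, then $\langle M[f],G\rangle\le rL\,\mathbb E\|\Gamma(X)\|_{\rm sp}$. If every $G_j$ integrates to zero on every bin of length $1/K$, then*
$$\sup_x\|\Gamma(x)\|_{\rm sp}\le\frac{\|G\|_{\rm sp}}{2\sqrt K},\qquad \mathbb E\|\Gamma(X)\|_{\rm sp}\le\frac{\|G\|_2}{2K}.\tag{3.1}$$

*(b) Suppose that the range of $f$ lies in the convex hull of $N$ vectors of norm at most $a$, and that $|G_j|\le b$ for all $j$. Then, for every $t>0$,*
$$\langle M[f],G\rangle\le\frac{ab}{t}\Big(\log N+\frac{e^t\|G\|_{\rm sp}^2}{b^2}\Big).$$

*Proof.* (a) Fix $w$, and let $D$ be the Jacobian of $x\mapsto f(g(x,w))$. Almost everywhere, both this map and $g(\cdot,w)$ are differentiable. At such points $D$ vanishes on the kernel of the Jacobian of $g$, because $f$ is Lipschitz. Hence $D$ has rank at most $r$, and $\|D\|_*\le rL$. Since $\Gamma_j(0)=\Gamma_j(1)=0$, integration by parts gives
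$$\langle M[f],G\rangle=\mathbb E\operatorname{tr}\big(D^\top\Gamma(X)\big)\le rL\,\mathbb E\|\Gamma(X)\|_{\rm sp}.$$

Under the condition on bins, for $t$ in a bin $I$ we have $\Gamma_j(t)=\int_IG_j(s)(\mathbf 1\{s>t\}-\tfrac12)\,ds$. Therefore
$$(u^\top\Gamma_j(t))^2\le\frac1{4K}\int_I(u^\top G_j)^2 .$$
Summing over $j$ gives the first bound in (3.1). Averaging over $t$, and summing over $j$ and an orthonormal basis of vectors $u$, gives the second.

(b) For $|u|\le1$, let $S_u=\sum_ju^\top G_j(X_j)$. Its terms are independent, centered and bounded by $b$, with total variance at most $\|G\|_{\rm sp}^2$. Bennett's bound gives
$$\log\mathbb Ee^{tS_u/b}\le(e^t-1-t)\|G\|_{\rm sp}^2/b^2 .$$
If the $N$ vectors are $au_1,\dots,au_N$, then (2.2) is at most $a\,\mathbb E\max_iS_{u_i}$. By Jensen's inequality, this is at most $(ab/t)\log\sum_i\mathbb Ee^{tS_{u_i}/b}$. ∎

Part (b) adapts the usual proof of the level-one inequality for Boolean functions (Talagrand, 1996). The rank bound on the Jacobian is familiar (Jacot, 2023), and Scarvelis and Solomon (2024) use $\mathbb E\|D\|_*$ as a regularizer. Taking $K=1$ in the proof of (a) relates their penalty to that of Foygel et al.:
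$$\|M[f]\|_*\le\tfrac12\,\mathbb E\|D\|_*\le rL/2.\tag{3.2}$$

The key estimate combines the two bounds. Its exponent does not involve $r$.

**Proposition 3.2.** *For every dyadic $K$, $\ \|M[f_K]\|_*\le CK^{1/2-\alpha}$.*

*Proof.* Let $\|G\|_{\rm sp}\le1$. Write $G=G'+G''$, where $G'_j$ is the average of $G_j$ on each bin of length $1/K$. Both terms are orthogonal projections of $G$, so both have spectral norm at most one. Moreover $|G'_j|\le\sqrt K$.

By (L) and Proposition 3.1(a),
$$\langle M[f_K],G''\rangle\le CK^{1-\alpha}K^{-1/2}.$$
By (R) and Proposition 3.1(b), with $b=\sqrt K$ and $t=\log 2K$,
$$\langle M[f_K],G'\rangle\le CK^{-\alpha}\sqrt K\ \frac{\log(CK^r)+2}{\log 2K}\le CK^{1/2-\alpha}.$$
Add the two bounds and take the supremum over $G$. ∎

## 4. Decay of the Singular Values

**Proposition 4.1.** *For all $p,q,k\ge1$ and $\alpha\ne1/2$, every bottleneck model satisfies*
$$e_k(M)^2\le Ck^{-\gamma}.$$
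*For $\alpha=1/2$ the bound is $Ck^{-1}\log^22k$. If $\alpha>1/2$, then also $\|M\|_*\le C$.*

*Proof.* Let $\alpha>1/2$. Summing Proposition 3.2 over scales gives $\|M\|_*\le C$ and $\|M[h-h_K]\|_*\le CK^{1/2-\alpha}$. For large $k$, choose $K\asymp k^{1/r}$ with $\dim\mathcal V_K\le k$. Then $M[h_K]$ has rank at most $k$, and (2.1) gives
$$e_{2k}(M)^2\le CK^{1-2\alpha}/k\le Ck^{-\gamma}.$$
Bounded $k$ is covered by $\|M\|_2\le1$.

For $\alpha\le1/2$, choose $K\asymp k$ and use $e_k(M)\le\|M[h_K]\|_*/\sqrt k+CK^{-\alpha}$. Proposition 3.2 bounds $\|M[h_K]\|_*$ by $CK^{1/2-\alpha}$ if $\alpha<1/2$, and by $C\log2K$ if $\alpha=1/2$. ∎

To show sharpness, fix smooth functions $\psi_0,\psi_1$ supported in $(-\frac12,\frac12)$. We take $0\le\psi_0\le1=\psi_0(0)$. We take $\psi_1$ odd, with $|\psi_1|\le\frac12$ and $\psi_1(t)=t$ for $|t|\le\frac14$. Put $\psi(z)=\psi_0(z_1)\cdots\psi_0(z_{r-1})\psi_1(z_r)$.

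Given an integer $K$, and a unit vector $u_s$ for each cell $s$ with center $z_s$, define
$$h(z)=a\sum_su_s\,\psi(K(z-z_s)),\qquad a=c_0K^{-\alpha}.\tag{4.1}$$
The bumps have disjoint supports, so $h\in\mathcal H^\alpha$ for all sufficiently small $c_0$.

Index the cells as $s=(j,I)$, where $j\le N=K^{r-1}$ and $I$ is a bin, so that $z_s=(y_j,t_I)$. Write $\psi_I(t)=\psi_1(K(t-t_I))$. In the *switch model*, $W$ is uniform on $\{1,\dots,N\}$ and $Z=(y_W,X_W)$. Then
$$M_j=\frac aN\sum_Iu_{j,I}\,\psi_I,\qquad j\le N.\tag{4.2}$$
For orthonormal $u_s$, this matrix has $K^r$ equal singular values of order $\beta=a/(N\sqrt K)$, and
$$K^r\beta^2=c_0^2K^{-(r+2\alpha-1)}.\tag{4.3}$$
Taking $K^r\ge 2k$ of order $k$ matches the upper bound for $\alpha>1/2$. The same order occurs without hidden noise.

**Proposition 4.2.** *For every $\alpha>0$, $k\ge1$ and $p,q\ge Ck$, there is a bottleneck model with $Z=g(X)$ and $e_k(M)^2\ge ck^{-\gamma}$. For $\alpha\le1/2$, the nuclear norm $\|M\|_*$ is unbounded over such models as $q\to\infty$.*

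*Proof.* For $r=1$ the switch model has no noise and gives the order $k^{-2\alpha}$. It embeds in every larger $r$, which settles the first claim for $\alpha\le1/2$.

Now let $r\ge2$ and $\alpha>1/2$, and take (4.1) with orthonormal $u_s$. We replace $W$ by the additional covariates $V=(X_{N+1},\dots,X_{N+r})$. Put
$$P_j=(y_j,X_j),\qquad d_j=|V-P_j|,\qquad \eta=\tfrac16\,2^{-r}N^{-1/r},$$
$$\Omega_j=\{d_j\le\eta,\ \ d_l\ge2\eta\text{ for all }l\ne j\}.$$

Define $g_0=P_j$ on $\Omega_j$. Each $d_j$ is $\sqrt2$-Lipschitz, so points in different sets $\Omega_j$ are at least $\eta/\sqrt2$ apart. Their images differ by at most $|V-V'|+2\eta$. Thus $g_0$ is 4-Lipschitz on $\bigcup_j\Omega_j$. Extend it by Kirszbraun's theorem and project onto $[0,1]^r$.

We do not control this extension, so we compare $g_0$ with a second map that agrees with it outside $\bigcup_j\Omega_j$. Let
$$\chi=\max_j\Big[\min\Big\{1,\ 2-\frac{2d_j}\eta,\ \min_{l\ne j}\frac{d_l}\eta-2\Big\}\Big]_+,\qquad g_1=g_0+\frac{\chi}{2K}(1,0,\dots,0)^\top .$$
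The map $g_1$ takes values in the cube, and it is $C$-Lipschitz because $K\eta\ge c$. The difference $H=h\circ g_0-h\circ g_1$ vanishes outside $\bigcup_j\Omega_j$. On $\Omega_j\cap\{X_j\in I\}$ it equals
$$a\,u_{j,I}\,\{1-\psi_0(\chi/2)\}\,\psi_I(X_j).$$
Let $F$ consist of the first $N$ columns of the additive part of $H$. Its rank is at most $K^r$.

We first bound $\|F\|_*$ from below. Given $X_j$, the event $d_j\le\eta/2$ has probability at least $c/N$. Given $X_j$ and $V$, at most $(6\eta K+1)^{r-1}\le2^{r-1}N^{1/r}$ indices $l\neq j$ can have $d_l<3\eta$. Each does so with probability at most $6\eta$, so with probability at least $1/2$ none does. Hence
$$\mathbb P(\Omega_j\cap\{\chi=1\}\mid X_j)\ge c/N.$$
Testing against $G_j=\sqrt K\sum_Iu_{j,I}\psi_I$, for which $\|G\|_{\rm sp}\le1$, gives
$$\|F\|_*\ge ca\sqrt K=c\beta K^r .$$

Next, $|u_{j,I}^\top H|\le a\mathbf 1\{X_j\in I,\ d_j\le\eta\}$. Its conditional expectation given $X_1,\dots,X_N$ is at most $CaN^{-1}\mathbf 1\{X_j\in I\}$, which has $L^2$ norm $C\beta$. Thus $\|F\|_2\le C\beta K^{r/2}$.

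By the Cauchy–Schwarz inequality,
$$\|F\|_*\le\sqrt{2k}\,\|F\|_2+K^{r/2}e_{2k}(F).$$
Choose $K^r\asymp k$ with $K^r/k$ sufficiently large. Then $e_{2k}(F)\ge c\beta K^{r/2}$. Deleting columns cannot increase $e_k$, so by (2.1) and (4.3) one of $g_0,g_1$ has $e_k(M)^2\ge ck^{-\gamma}$. Replacing $g_i$ by $g_i/C$ and $h$ by $c\,h(C\,\cdot)$ restores the normalization.

For the last claim, take $Z=(X_1,0,\dots,0)$ and
$$h^s(z)=\frac{\sqrt2\,(1-\cos\pi sz_1)}{\pi s},\qquad s\le q.$$
These are sine coefficients of $\mathbf 1_{[0,z_1]}$, so Bessel's inequality gives $h\in\mathcal H^\alpha$ for $\alpha\le1/2$. The singular values of $M$ are $1/(\pi s)$, and their sum diverges. ∎

## 5. Working with Dependent Covariates

Some restriction on dependence is necessary. Suppose that $Z=(X_1,\dots,X_r)$ and that $X_{r+1}$ interleaves their digits. Then $m$ is itself additive, and the classical order $k^{-2\alpha/r}$ returns.

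Let $X$ have a positive $C^1$ density $\omega$ on $[0,1]^p$. For some integer $\kappa$, assume the following.

1. The law is Markov with respect to a graph of degree at most $\kappa$, and $|\partial_j\log\omega|\le\kappa$ for all $j$.
2. Every bounded $\varphi$ satisfies $\log\mathbb Ee^{\varphi-\mathbb E\varphi}\le\kappa\sum_j\operatorname{osc}_j(\varphi)^2$, where $\operatorname{osc}_j(\varphi)$ is the largest change caused by altering $x_j$ alone.

The second assumption is the bounded differences inequality, which holds under Dobrushin-type conditions (Külske, 2003). No dimension-free bound on $\omega$ itself is required. Let $M$ consist of the centered components of the best additive predictor, with all expectations taken under $\omega$.

**Proposition 5.1.** *Under these assumptions, $e_k(M)^2\le Ck^{-\gamma}\log2k$ for $\alpha\ne1/2$, and $\|M\|_*\le C$ for $\alpha>1/2$. The constants depend only on $r,\alpha,\kappa$.*

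*Proof.* Color the graph with $\kappa+1$ colors. Given the other colors, the covariates of one color are independent, with densities between $e^{-\kappa}$ and $e^\kappa$. Hence, for $S=\sum_jG_j(X_j)$ with $\int_0^1G_j=0$,
$$e^{-\kappa}\sum_j\operatorname{Cov}G_j(X_j)\ \preceq\ \sum_j\int_0^1G_jG_j^\top\ \preceq\ (\kappa+1)e^\kappa\operatorname{Cov}S.\tag{5.1}$$

Let $A[f]$ be the projection of $f(Z)$ onto centered additive functions. By duality, $\operatorname{tr}(\operatorname{Cov}A[f])^{1/2}$ is the supremum of $\mathbb E f(Z)^\top(S-\mathbb ES)$ over such $S$ with $\operatorname{Cov}S\preceq I_q$. Fix one, split $G=G'+G''$ as in Proposition 3.2, and form $\Gamma$ from $G''$. Put
$$T=\sum_j\big\{G_j'(X_j)+\Gamma_j(X_j)\,\partial_j\log\omega(X)\big\}.$$
Integration by parts gives $\mathbb ET=\mathbb ES$ and
$$\mathbb Ef_K(Z)^\top(S-\mathbb ES)=\mathbb E\operatorname{tr}(D^\top\Gamma(X))+\mathbb Ef_K(Z)^\top(T-\mathbb ET).$$
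The first term is at most $CK^{1/2-\alpha}$, by (L), (3.1) and (5.1).

For $|u|\le 1$, the $j$th summand of $u^\top T$ is bounded by $C\{K\int_0^1(u^\top G_j)^2\}^{1/2}$. It depends only on $X_j$ and its neighbors. Thus $\sum_j\operatorname{osc}_j(u^\top T)^2\le CK$. By assumption 2 and (R), the second term is at most $CK^{-\alpha}\sqrt{K\log2K}$, as in Proposition 3.1(b).

So Proposition 3.2 holds for $A[f_K]$ with an extra factor $\sqrt{\log2K}$. The proof of Proposition 4.1 now applies to $A[h]$, and (5.1) transfers its conclusions to $M$. ∎

## 6. Excess Risk Bounds

Return to uniform $X$, and let $\varepsilon\sim N(0,I_q)$ be independent of $(X,W)$. We observe $n$ independent copies of $(X,Y)$. Both links and the law of $W$ are unknown. Throughout this section,
$$\tfrac12<\alpha\le1,\qquad n^{1/3}\le p,q\le n,\qquad \ell=\log2n .\tag{6.1}$$
Define
$$\delta_q=(q/n)^{\frac{r+2\alpha-1}{2r+2\alpha-1}},\qquad \delta_p=(p/n)^{\frac{r+2\alpha}{2r+2\alpha+1}}.$$
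Let $J_q$ and $J_p$ be $(n/q)^{1/(2r+2\alpha-1)}$ and $(n/p)^{1/(2r+2\alpha+1)}$, rounded down to powers of two. Then $J_q^r,J_p^r\le n^{1/3}\le\min(p,q)$, and
$$\delta_q\asymp\frac{qJ_q^r}n\asymp J_q^{1/2-\alpha}\sqrt{\frac qn},\qquad \delta_p\asymp\frac{pJ_p^{r+1}}n\asymp J_p^{1/2-\alpha}\sqrt{\frac pn}.\tag{6.2}$$

The excess risk of $\hat\mu+\sum_j\hat M_j$ over the best additive predictor is $|\hat\mu-\mathbb EY|^2+\|\hat M-M\|_2^2$. For the sample mean, the first term has expectation at most $(q+1)/n\le2\delta_q$. We therefore study the second.

We use three standard inequalities. The first two follow from Theorems 1.1 and 1.6 of Tropp (2012), and the third is in Davidson and Szarek (2001).

- **Chernoff.** For independent $d\times d$ matrices $0\preceq A_i\preceq RI_d$ and $t\ge6\|\sum_i\mathbb EA_i\|_{\rm sp}$, we have $\mathbb P(\|\sum_iA_i\|_{\rm sp}\ge t)\le d\,2^{-t/R}$.
- **Bernstein.** For independent centered $\xi_i\in\mathbb R^q$ with $|\xi_i|\le R$ and $\sum_i\mathbb E|\xi_i|^2\le v$, we have $\mathbb P(|\sum_i\xi_i|\ge t)\le(q+1)e^{-t^2/(2v+2Rt/3)}$.
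- **Gaussian.** A $q\times s$ standard Gaussian matrix has spectral norm above $\sqrt q+\sqrt s+t$ with probability at most $e^{-t^2/2}$.

### 6.1. Haar Coefficients

For dyadic $K$, let $\Phi_K(x)\in\mathbb R^{pK}$ list the Haar functions of all the covariates at that level. Each equals $\pm\sqrt K$ on the two halves of one bin. Put $B_K=\mathbb E\,Y\Phi_K(X)^\top$, so that $\|M\|_2^2=\sum_K\|B_K\|_2^2$.

For a $q\times pK$ matrix $G$, let $\|G\|_{\rm col}$ be its largest column norm, and set
$$\nu(G)=\|G\|_{\rm sp}+\sqrt K\,\|G\|_{\rm col}.$$

**Proposition 6.1.** *We have $\|B_K\|_2\le CK^{-\alpha}$ and*
$$|\langle B_K,G\rangle|\le CK^{-\alpha}\log(2qK)\,\nu(G).$$
*If the columns of $G$ are orthogonal to $\mathcal V_J$, then $|\langle B_K,G\rangle|\le CJ^{-\alpha}\log(2J)\,\nu(G)$.*

*Proof.* Regard $G$ as a matrix of functions. Apply Proposition 3.1(b) with $b=\nu(G)$ and $t=1$, and sum over the scales finer than $J$. This gives
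$$|\langle M[h-h_J],G\rangle|\le CJ^{-\alpha}\log(2J)\,\nu(G),\tag{6.3}$$
which proves the last claim.

Since $\alpha\le1$, the function $h_K$ is the multilinear interpolant of $h$, and is $CK^{1-\alpha}$-Lipschitz. The first claim follows from (3.1) applied to $h_K$ and (2.2) applied to $h-h_K$.

Finally, $\Gamma_j(X_j)\Gamma_j(X_j)^\top\preceq K^{-1}G_{j,I}G_{j,I}^\top$, where $G_{j,I}$ is the column for the bin containing $X_j$. These upper bounds are independent over $j$, and their means sum to $K^{-2}GG^\top$. Integrating the Chernoff inequality gives
$$\mathbb E\|\Gamma(X)\|_{\rm sp}^2\le CK^{-2}\log(2q)\,\nu(G)^2 .$$
Apply Proposition 3.1(a) to $h_K$, and add (6.3) with $J=K$. ∎

For $K\le n/p$, let $\hat B_K=n^{-1}\sum_iY^{(i)}\Phi_K(X^{(i)})^\top$. Call a matrix $\Xi$ *$\tau$-small* if
$$\|\Xi_S\|_{\rm sp}\le\tau\sqrt{q+|S|}\quad\text{for every set $S$ of columns.}$$
Take $\tau=C_0\ell/\sqrt n$, with $C_0$ a large absolute constant. We claim that the event $\mathcal E$ that all the matrices $\hat B_K-B_K$ are $\tau$-small has probability at least $1-1/n$.

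Consider first the contribution of $h(Z)$. There are at most $2n$ columns over all levels. Bernstein's inequality, with $v=1/n$ and $R=2\sqrt K/n\le2/\sqrt n$, bounds each by $C\ell/\sqrt n$. The columns in $S$ then have Frobenius norm at most $C\ell\sqrt{|S|/n}$.

For the contribution of $\varepsilon$, note that $|\Phi_K|^2=pK\le n$ and $\mathbb E\Phi_K\Phi_K^\top=I_{pK}$. By the Chernoff inequality, the sample Gram matrix $Q$ of $\Phi_K$ has spectral norm at most $C\ell$. Given the covariates, the noise in the columns $S$ is distributed as a standard Gaussian matrix times $(Q_{SS}/n)^{1/2}$. Apply the Gaussian inequality with $t=C\sqrt{|S|\ell}$, and sum over the at most $n^{|S|}$ sets of each size and over the levels. The claim follows.

### 6.2. The Minimax Rate

Fix a countable $\|\cdot\|_2$-dense subset of the additive parts of all bottleneck models with the given $p,q,r,\alpha$. Let $\hat M$ be its first element whose coefficients $\tilde B_K$ make $\hat B_K-\tilde B_K$ $2\tau$-small for all $K\le n/p$. If there is none, let $\hat M=0$. On $\mathcal E$ such an element exists.

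Work on $\mathcal E$ and fix $K\le n/p$. The error $\Delta=\tilde B_K-B_K$ is $3\tau$-small. Let $\tilde{\mathcal V}_J$ be the subspaces for a model that generates $\hat M$. For dyadic $J\le n$, let $\Pi_J$ be the projection onto $\mathcal V_J+\tilde{\mathcal V}_J$ if $K<J$, and let $\Pi_J=0$ otherwise. Applying Proposition 6.1 to both models gives, for every $G$,
$$|\langle\Delta,(I_q-\Pi_J)G\rangle|\le C\ell\max(J,K)^{-\alpha}\nu(G)\le C\ell J^{1/2-\alpha}\,\nu(G)/\sqrt K.\tag{6.4}$$

We first show that
$$q\le pK\ \text{ and }\ \nu(G)\le C\tau\sqrt{pK}\quad\Longrightarrow\quad\langle\Delta,G\rangle\le C\ell^2\delta_p.\tag{6.5}$$
Since $\Pi_{J_p}=0$ unless $K<J_p$,
$$\langle\Delta,\Pi_{J_p}G\rangle\le\operatorname{rank}(\Pi_{J_p})\,\|\Delta\|_{\rm sp}\|G\|_{\rm sp}\le C\tau^2pJ_p^{r+1}.$$
By (6.4), the rest of the pairing is at most $C\ell\tau\sqrt p\,J_p^{1/2-\alpha}$. Now (6.2) gives (6.5).

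If $q\le p$, then $G=\Delta$ satisfies the hypothesis of (6.5). Hence $\|\Delta\|_2^2\le C\ell^2\delta_p$.

If $q>p$, put $\Pi=\Pi_{J_q}$ and split $\Delta$ into three orthogonal pieces.

1. We have $\nu(\Delta)\le C\tau\sqrt{qK}$. So (6.4) and (6.2) give $\|(I_q-\Pi)\Delta\|_2^2\le C\ell^2\delta_q$.
2. Let $S$ index the $\min(q,pK)$ longest columns of $\Pi\Delta$. Smallness gives $\|\Pi\Delta_S\|_2^2\le CJ_q^r\tau^2q\le C\ell^2\delta_q$.
3. If columns remain, then $q<pK$. Let $G$ be $\Pi\Delta$ with the columns in $S$ set to zero. By the choice of $S$, $\|G\|_{\rm col}^2\le CJ_q^r\tau^2\le Cp\tau^2$. Also $\|G\|_{\rm sp}\le\|\Delta\|_{\rm sp}\le C\tau\sqrt{pK}$. So (6.5) gives $\|G\|_2^2=\langle\Delta,G\rangle\le C\ell^2\delta_p$.

There are at most $C\ell$ such levels. The levels $K>n/p$ contribute at most $C(p/n)^{2\alpha}\le C\delta_p$, by Proposition 6.1. The complement of $\mathcal E$ contributes at most $4/n$ to the expected loss. Altogether,
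$$\mathbb E\|\hat M-M\|_2^2\le C\ell^3(\delta_q+\delta_p).$$

For the lower bound we use a standard hypercube argument. Take models indexed by a uniform $\theta\in\{\pm1\}^d$, with additive parts $\sum_i\theta_iE_i$, where the $E_i$ are orthogonal and of equal norm. Let $P_0$ be the law of $(X,Y)$ when $h=0$. Suppose that
$$n\,\mathbb E_\theta\chi^2(P_\theta\,\|\,P_0)\le d/8 .\tag{6.6}$$
Then the mutual information between $\theta$ and the data is at most $d/8$. The binary entropy at $1/4$ is less than $\log2-1/8$. So by Fano's inequality, applied coordinatewise, the guesses $\operatorname{sign}\langle\hat M,E_i\rangle$ have average error probability at least $1/4$. Every estimator therefore has Bayes risk at least $\frac14\sum_i\|E_i\|_2^2$.

To check (6.6) we use the Gaussian mixture identity
$$1+\chi^2(P_\theta\,\|\,P_0)=\mathbb E\exp\{h(Z)^\top h(Z')\},$$
where $Z'=g(X,W')$ and $W'$ is an independent copy of $W$.

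*Unknown outer link.* Take the switch model with $K=J_q$, $N=K^{r-1}$ and $u_s=\theta_s/\sqrt q$, where $\theta_s\in\{\pm1\}^q$. By (4.2), $d=qK^r$ and
$$\sum_i\|E_i\|_2^2\asymp a^2/N\asymp c_0^2\delta_q .$$
When $W=W'$, the exponential is at most $1+2a^2$. When $W\ne W'$, the two cells differ, and its average over $\theta$ is at most $e^{a^4/2q}\le1+a^2/N$. Hence
$$n\,\mathbb E_\theta\chi^2\le3na^2/N\le Cc_0^2d,$$
and (6.6) holds for small $c_0$.

*Unknown inner link.* Take (4.1) with $K=J_p$ and orthonormal $u_s$. Let $W$ be uniform on all $N=K^r$ cells, and put
$$T_s(x)=\frac1{\sqrt p}\sum_{j=1}^p\sum_I\theta_{s,j,I}\,\psi_I(x_j),\qquad Z=z_W+\frac{c_1}K\sin T_W(X)\,(0,\dots,0,1)^\top .$$
For small $c_1\le1/4$, this link is 1-Lipschitz and $h(Z)=ac_1u_W\sin T_W(X)$.

The $p$ summands of $T_s$ are independent, symmetric and bounded by $1/(2\sqrt p)$, with a common law that does not depend on $\theta$. Let $\zeta\ge7/8$ be the expected cosine of the sum of $p-1$ of them. Then
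$$M_j=\frac{ac_1\zeta}N\sum_{s,I}\theta_{s,j,I}\,u_s\sin(\psi_I/\sqrt p).$$
Thus $d=pK^{r+1}$ and $\sum_i\|E_i\|_2^2\asymp a^2/N\asymp c_0^2\delta_p$. By orthogonality, only $W=W'$ contributes to $\chi^2$. So $n\chi^2\le2na^2/N\le Cc_0^2d$, and (6.6) again holds.

The two lower bounds and the upper bound combine as follows.

**Proposition 6.2.** *Under (6.1), with the supremum taken over all bottleneck models,*
$$c\,(\delta_q+\delta_p)\ \le\ \inf_{\hat M}\ \sup\ \mathbb E\|\hat M-M\|_2^2\ \le\ C\,(\delta_q+\delta_p)\log^32n .$$

### 6.3. Soft Thresholding

The estimator above is not computationally efficient. Figure 1 gives one that is. It applies the soft thresholding step of Foygel et al. once at each resolution, and does not require knowledge of $r$.

> **Levelwise soft thresholding**
>
> For each dyadic $K\le n/p$:
>
> 1. Compute the SVD $\hat B_K=U\operatorname{diag}(\hat\sigma)V^\top$.
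> 2. Set $\lambda_K=\tau\sqrt{q+pK}$.
> 3. Set $\check B_K=U\operatorname{diag}([\hat\sigma-\lambda_K]_+)V^\top$.
>
> Return the matrix of functions $\check M$ with Haar coefficients $\check B_K$.

*Figure 1. An estimator of the additive part.*

**Proposition 6.3.** *Under (6.1) with $\alpha=1$, with probability at least $1-1/n$,*
$$\|\check M-M\|_2^2\le C\ell^3\big(\delta_q+\sqrt{p/n}\big).$$
*This is the minimax order, up to logarithms, whenever $p\le q\,(q/n)^{1/(2r+1)}$.*

*Proof.* On $\mathcal E$ we have $\|\check B_K-B_K\|_{\rm sp}\le2\lambda_K$. Weyl's inequality gives $\sigma_s(\check B_K)\le\sigma_s(B_K)$ for all $s$. By (2.1), this yields the usual oracle inequality (compare Xu, 2018),
$$\|\check B_K-B_K\|_2^2\le\min_{k\ge0}\{8k\lambda_K^2+4e_k(B_K)^2\}.$$

If $pK\le q$, use $e_k(B_K)\le e_k(M)$ and Proposition 4.1 with $k=J_q^r$. The minimum is at most $C\ell^2\delta_q$.

If $pK>q$, let $k$ count the singular values of $B_K$ above $\lambda_K$. The minimum is then at most $8\lambda_K\|B_K\|_*$. Proposition 3.1(a) gives $\|B_K\|_*\le r/(2\sqrt K)$, so this is at most $C\tau\sqrt p$.

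Sum over the levels, and add $C(p/n)^2$ for those omitted. ∎

## 7. Examples

### 7.1. Lipschitz Links

The table lists the decay exponents for $\alpha=1$. The first row is classical.

| Quantity | General $r$ | $r=1$ | $r=2$ | $r\to\infty$ |
|---|---|---|---|---|
| Squared error of $m$ at rank $k$ | $2/r$ | $2$ | $1$ | $0$ |
| Squared error of $M$ at rank $k$ | $1+1/r$ | $2$ | $3/2$ | $1$ |
| Excess risk, power of $q/n$ | $(r+1)/(2r+1)$ | $2/3$ | $3/5$ | $1/2$ |
| Excess risk, power of $p/n$ | $(r+2)/(2r+3)$ | $3/5$ | $4/7$ | $1/2$ |

The gene network of Foygel et al. has $r=2$. For a network of that shape with independent uniform inputs, (3.2) bounds their second penalty by the product of the Lipschitz constants of the two links. This holds however many regulators and targets there are.

### 7.2. Other Penalties and Larger Models

The first penalty of Foygel et al., $\sum_j\operatorname{tr}(\operatorname{Cov}M_j)^{1/2}$, has no such bound. Take $r=q=1$, $h(z)=z$ and
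$$Z=\tfrac12+\tfrac12\sin\Big(p^{-1/2}\sum_j(X_j-\tfrac12)\Big).$$
The sine calculation in Section 6.2 shows that each $M_j$ has norm of order $p^{-1/2}$. The first penalty is therefore of order $\sqrt p$.

The threshold $1/2$ also fails once pairwise interactions are fitted. With $Z=(X_1,X_2)$, the best such fit is $m$ itself. For the link (4.1) with orthonormal $u_s$, its nuclear norm is of order $K^{1-\alpha}$, which is unbounded for every $\alpha<1$.

## 8. Summary

Under independence or weak dependence, a nonlinear bottleneck forces the additive part of a regression function to be nearly of low rank, with the sharp exponent (1.1). Smoothness above $1/2$ bounds its functional nuclear norm for every width $r$, and both minimax exponents then exceed $1/2$.

The risk bounds assume uniform covariates and $\alpha\le1$, and their lower bounds use noise in the hidden layer. We have not removed their logarithmic factors, nor the one in Proposition 4.1 at $\alpha=1/2$. We also have not shown that an efficient estimator attains the term $\delta_p$.
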